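# A Complete Criterion for Transportability under Unknown Injective Mixing in Non-Markovian Causal Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A main reason to learn causal representations is to predict what happens in a domain, or under an intervention, for which there are no data. We determine when this is possible if the causal variables are latent, possibly confounded, and seen only through an unknown injective measurable mixing function shared by all datasets. We assume a known latent diagram, known intervention targets, positive densities, and finite moments of the density ratios.

For an outcome known to depend on a given set of latent variables, we give a graphical criterion that is necessary and sufficient for identification over all such models. When it holds, the target law is obtained by reweighting one dataset with a product of powers of density ratios. When it fails, two models agree on all the data and give one target event probabilities arbitrarily close to 0 and to 1.

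For smooth models with at least two scalar latent variables and diffeomorphic mixing, the same criterion characterizes stable identification of outcomes under bounded density ratios. In that class it also characterizes exact identification of the whole low-level distribution. The whole-distribution problem is decidable in polynomial time, whereas the outcome problem is NP-complete.

## 1 Introduction

Carrying knowledge from one population or experiment to another is a central task of causal inference. When the causal variables are measured, graphical algorithms either return a formula for the target quantity or show that none exists [2–6]. Images, signals and text do not come with their causal variables measured, so these formulas cannot be evaluated on them.

Li, Pan and Bareinboim [1] proposed a model for such data. It has confounded latent variables, an unknown mixing function, and datasets that fill some cells of a table of domains and interventions. Their algorithm, CRID, applies sufficient conditions for a learned feature to be a function of only some latent variables. Their motivation lies downstream, in generation, decision-making and generalization. They do not determine which downstream questions the data can answer.

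We settle this for the question of filling an empty cell of the table, at the level of either the raw data or an outcome. Table 1 places the result among earlier work.

| Work | Model | Goal | Guarantee |
|---|---|---|---|
| [2–6] | Confounded, variables observed | Causal effects | Necessary and sufficient |
| [1] | Confounded, variables latent | Disentanglement | Sufficient |
| [7] | Factor graph on the data | Unseen distribution | Necessary only among product-ratio formulas |
| [8] | Additive energies on the data | Unseen distribution | Necessary and sufficient in that class |
| [9] | Latent Gaussian mean shifts | Unseen distribution | Sufficient |
| **This work** | Confounded, variables latent | Unseen distribution or outcome | Necessary and sufficient |

Table 1: Guarantees for combining heterogeneous datasets.

Consider the epilepsy setting of [1]. Sleep ($V_1$) affects drug treatment ($V_2$), which affects seizures ($V_3$). Sleep and treatment are confounded, two hospitals differ in sleep, and only EEG recordings $\mathbf X$ are available. The first hospital runs two experiments: one changes the seizure mechanism, and the other randomizes the drug.

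If the $V_i$ were observed, both experiments could be transported to the second hospital. From EEG alone, the first can be transported without learning any representation. The second cannot be transported by any method valid for all models. Our contributions are:

1. **A complete graphical criterion.** Under Assumptions 1–2, we characterize transportability for arbitrary collections of domains and interventions with unobserved confounding (Thm. 1). One reweighting formula covers every transportable case.
2. **The smooth case.** For scalar latent variables and diffeomorphic mixing, the criterion characterizes stable transport of outcomes (Thm. 2) and exact transport of the whole distribution (Thm. 3).
3. **An algorithm and its complexity.** We give a sound and complete procedure and prove that the decision problem is NP-complete (Thm. 4).

All proofs are in Appendix A.

**Preliminaries.** The latent variables are $V_1,\dots,V_d$, indexed by the node set $\mathbf V=\{1,\dots,d\}$. We write $v_W$ for the coordinates in $W$. The source distributions are $P_0,\dots,P_K$ and the target is $P_*$, with expectations $E_k$ and $E_*$. Let
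$$\mathcal H=\Big\{\alpha\in\mathbb R^{K+1}:\sum_k\alpha_k=1\Big\}.$$
Entries of $\alpha$ may be negative.

## 2 Modeling Transportability from Low-Level Data (General Case)

We first record which mechanisms the datasets share.

**Definition 2.1** (Design). A *mechanism* $m$ is a label carrying a node $i(m)$, a parent set $\mathrm{Pa}(m)$, and a set $U(m)$ of confounders. A *regime* is a set of mechanisms, one for each node, whose parent relation is acyclic. A *design* consists of source regimes $e_0,\dots,e_K$ and a target regime $e_*$. □

**Domains and interventions.** A latent selection diagram with intervention targets, as in [1], yields a design. Each bidirected edge is a confounder. Two regimes share the mechanism at a node when the S-nodes and intervention labels declare it unchanged. A soft intervention keeps the parents and confounders, and a perfect one has neither. Def. 2.1 also permits other changes of structure.

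**Definition 2.2** (Model). Fix a design and a nonempty set $S\subseteq\mathbf V$. A *model* consists of:

1. a standard Borel space with a $\sigma$-finite measure $\mu_i$ for each $V_i$;
2. mutually independent confounders $\mathbf U$;
3. a conditional density $k_m(v_{i(m)}\mid v_{\mathrm{Pa}(m)},u_{U(m)})$ for each mechanism;
4. a Borel injection $f$, giving the observation $\mathbf X=f(V_1,\dots,V_d)$;
5. a Markov kernel generating an observed outcome $Y$ from $V_S$.

The last two items are the same in all regimes. The model is *smooth* if each $V_i$ ranges over an open interval, the functions $Q[D]$ below are smooth, and $f$ is a diffeomorphism onto its image. □

Smooth models correspond to the augmented SCMs of [1]. For a subset $D$ of a regime, put
$$Q[D]=E_{\mathbf U}\prod_{m\in D}k_m,\qquad p_k=Q[e_k],\qquad p_*=Q[e_*],\qquad p_\alpha=\prod_{k=0}^Kp_k^{\alpha_k}.$$

**Assumption 1** (Positivity). *Every $Q[D]$ is positive and finite.*

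**Assumption 2** (Overlap). *For every $\alpha\in\mathcal H$, the function $p_\alpha$ is integrable.*

Assumption 2 holds whenever the ratios between source densities are bounded.

**Definition 2.3** (Transportability). The law of $Y$ is *transportable* if any two models that agree on $P_0(\mathbf X,Y),\dots,P_K(\mathbf X,Y)$ also agree on $P_*(Y)$. □

As in the classical theory, this is a property of the design, quantified over all models. Taking $S=\mathbf V$ and $Y=\mathbf X$ asks for the whole low-level distribution.

**Remark 1** (Relation to disentanglement). The outcome may be a label, a reward or a learned feature. A feature disentangled from $\mathbf V^{en}$ in the sense of [1, Def. 2.3] is an outcome with $S=\mathbf V\setminus\mathbf V^{en}$. We do not assume that $Y$ determines $V_S$. Cor. 2 shows what that extra knowledge adds.

## 3 Graphical Criterion for Transportability

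Two mechanisms are *linked* if they share a confounder. A *piece* is a nonempty subset of a regime that is connected by links. Its *members* are the nodes of its mechanisms, and its *parents* are their parents. A node can be both. The *scope* of a piece is the union of its members and parents.

The *components* of $D$ are its maximal pieces. These are the usual c-components, labelled by their mechanisms. Independence of the confounders and Tonelli's theorem give the identities of Tian and Pearl [2]:
$$Q[D]=\prod_{c\text{ component of }D}Q[c],\qquad \int Q[D]\,d\mu_i=Q[D-i].\tag{1}$$
The second requires that $D$ has a mechanism at $i$ and none with parent $i$. The set $D-i$ omits that mechanism.

Write $e|_W$ for the mechanisms of $e$ at nodes in $W$. Let $A$ consist of $S$ and its ancestors in the target regime. By (1), the target density of $V_A$ is $Q[e_*|_A]$. Define
$$\beta^W_c(\alpha)=\sum_{k=0}^K\alpha_k\,\mathbb 1\{c\text{ is a component of }e_k|_W\}.$$
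Then
$$\prod_kQ[e_k|_W]^{\alpha_k}=\prod_cQ[c]^{\beta_c^W}.\tag{2}$$

**Definition 3.1** (Certificate). Fix $\alpha\in\mathcal H$. A node $i\in W\setminus A$ is *removable from $W$* if some piece $c$ has $i$ as a member and not as a parent, and
$$\beta_c^W=1,\qquad \beta_{c'}^W=0\ \text{ for every other piece $c'$ whose scope contains }i.\tag{C1}$$
The vector $\alpha$ is a *certificate* if successive removals lead from $\mathbf V$ to a set $W\supseteq A$ such that
$$\beta_c^W=\mathbb 1\{c\text{ is a component of }e_*|_A\}\ \text{ for every piece $c$ whose scope meets }A.\tag{C2}$$
□

A certificate multiplies powers of the source densities and integrates out variables that occur in only one factor. What remains must be the target law of $V_A$ times a function of other variables. The weight that realizes this product is observable:
$$\rho_\alpha(x)=\prod_{k=1}^K\Big(\frac{dP_k}{dP_0}(x)\Big)^{\alpha_k}.$$

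**Theorem 1** (**Complete criterion**). *Under Assumptions 1–2, the law of $Y$ is transportable if and only if a certificate exists. More precisely:*

*(a) If $\alpha$ is a certificate, then in every model and for every event $B$,*
$$P_*(Y\in B)=\frac{E_0[\rho_\alpha(\mathbf X)\,\mathbb 1\{Y\in B\}]}{E_0[\rho_\alpha(\mathbf X)]}.\tag{3}$$

*(b) If there is no certificate, then for every $\varepsilon>0$ there are two models with identical source laws of $(\mathbf X,Y)$ such that $P_*(Y=1)\ge1-\varepsilon$ in one and $P_*(Y=1)\le\varepsilon$ in the other. Both have latent variables in $(0,1)$, latent densities bounded above and away from zero, and Borel mixing. In both, $Y$ is the same binary function of $\mathbf X$.* □

Part (b) excludes every identification strategy, including those that first learn a representation.

**Example 1** (Two hospitals). Let $m_1'$ be the sleep mechanism of the second hospital, $m_3'$ the changed seizure mechanism, and $m_2^\circ$ the randomized drug. With components in brackets, the sources are
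$$e_0=[m_1m_2][m_3],\quad e_1=[m_1'm_2][m_3],\quad e_2=[m_1m_2][m_3'],\quad e_3=[m_1][m_2^\circ][m_3].$$
The target $[m_1'm_2][m_3']$ has the certificate $(-1,1,1,0)$ for $S=\mathbf V$.

The target $[m_1'][m_2^\circ][m_3]$ has no certificate for $S=\mathbf V$, because $[m_1']$ is not a component of any source. For $S=\{1\}$ it has the certificate $(0,1,0,0)$: remove node 3 and then node 2. □

**Example 2** (Descendants matter). Let $V_1,V_2$ be roots, let $S=\{1,2\}$, and assume no confounding. Numbering the mechanisms at each of three nodes, take sources $(0,0,0)$, $(1,0,1)$, $(0,1,2)$ and target $(1,1,0)$. Condition (C2) forces $\alpha=(-1,1,1)$.

If $V_3$ has no parents, this is a certificate, although $P_*(\mathbf X)$ is not transportable. If every mechanism of $V_3$ has parent $V_1$, there is no certificate. Thus a variable that is not an ancestor of $Y$ decides the answer. With observed variables it would simply be summed out. □

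The mixing functions in Thm. 1(b) need not be continuous. The next result shows that the criterion also governs smooth models, once conclusions must tolerate small errors in the source distributions.

**Theorem 2** (**Stable transport**). *Say that a model has overlap $L$ if $L^{-1}\le p_k/p_0\le L$ for every source $k$.*

*(a) Let $\alpha$ be a certificate. If two models have overlap $L$ and their source laws of $(\mathbf X,Y)$ are within $\eta$ in total variation, then their target laws of $Y$ are within $C(\alpha,L)\,\eta$.*

*(b) Suppose that $d\ge2$ and there is no certificate. For every $\varepsilon>0$ there is an $L$ with the following property. For every $\eta>0$, two smooth models of overlap $L$ have source laws within $\eta$, while $P_*(Y=1)\ge1-\varepsilon$ in one and $P_*(Y=1)\le\varepsilon$ in the other.* □

For the whole distribution, no node can be removed. Let $q(e)$ be the indicator vector of the components of $e$. The criterion becomes the *span condition*
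$$q(e_*)=\sum_k\alpha_k\,q(e_k)\quad\text{for some }\alpha.\tag{4}$$
Summing over the pieces with a fixed member shows that any solution lies in $\mathcal H$.

**Theorem 3** (**The whole distribution**). *Suppose Assumption 1 holds and $d\ge2$.*

*(a) If (4) holds, then $dP_*(\mathbf X)/dP_0(\mathbf X)=\rho_\alpha$ in every model.*

*(b) If (4) fails, then two smooth models have identical source laws and different target laws of $\mathbf X$.*

*(c) Suppose (4) fails, and consider smooth models in which each $V_i$ is instead a vector of dimension at least $K+1$. There is a fixed Jacobian minor of the log density ratios such that every model with nonzero minor has a counterpart as in (b). Every smooth model is an endpoint of a segment of models on which this minor has finitely many zeros.* □

Part (c) says that failure is generic when the latent variables are rich compared with the number of datasets.

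Two consequences concern the modeling assumptions. The first allows domains to use different sensors.

**Corollary 1** (**Domain-specific mixing**). *Suppose the sources are partitioned into groups, each with its own unknown Borel injection. Under Assumptions 1–2, the law of $Y$ is transportable if and only if some certificate is supported on a single group.* □

**Corollary 2** (**Disentangled blocks**). *Suppose $S$ contains the parents of every mechanism at its nodes, and $Y$ is known to be an injective Borel function of $V_S$. Under Assumption 1, the law of $Y$ is transportable if and only if $q(e_*|_S)$ lies in the span of the $q(e_k|_S)$.* □

In the second case of Ex. 2, an invertible code for $(V_1,V_2)$ is therefore transportable, while an arbitrary feature of $(V_1,V_2)$ is not.

## 4 Algorithmic Transport from Low-Level Data

Once the removed nodes and their pieces are chosen, Def. 3.1 is a linear system in $\alpha$. The following procedure searches over these choices.

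---

**Algorithm 1: LatentTR$(W,\mathcal E)$.** The first call uses $W=\mathbf V$ and $\mathcal E=\{\sum_k\alpha_k=1\}$.

1. If $\mathcal E$ together with (C2) for $W$ has a solution $\alpha$, return $\alpha$.
2. For each $i\in W\setminus A$, and each component $c$ of some $e_k|_W$ having $i$ as a member and not as a parent:
   - let $\mathcal E'$ be $\mathcal E$ together with (C1) for $(W,i,c)$;
   - if LatentTR$(W\setminus\{i\},\mathcal E')$ returns a vector, return it.
3. Return FAIL.

---

**Theorem 4** (**Correctness and complexity**). *Under Assumptions 1–2, LatentTR returns a certificate if the law of $Y$ is transportable, and FAIL otherwise. It runs in polynomial time when $|\mathbf V\setminus A|$ is bounded, and in particular for the whole distribution. In general, deciding transportability is NP-complete. This remains true with one domain, no confounding, $|S|=1$, and source experiments that are soft interventions on four nodes each.* □

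## 5 Conclusions

For positive latent causal models with overlap and a shared unknown injective mixing, reweighting by powers of density ratios is complete for transporting an outcome. A graphical condition determines when it applies. The result separates the predictions that follow from the latent diagram alone from those that need further assumptions.

# Appendix

## A Proofs

We use three published results besides the NP-completeness of exact cover.

- **Chevalley's extension theorem** [15, Thm. 3.1.1]. Let $\mathfrak p$ be a prime ideal of a subring $R$ of a field $\mathbb F$. There is a valuation ring $\mathcal O\supseteq R$ of $\mathbb F$ whose maximal ideal $\mathfrak m$ satisfies $\mathfrak m\cap R=\mathfrak p$. In such a ring, $x\notin\mathcal O$ implies $1/x\in\mathfrak m$, and $x\notin\mathfrak m$ implies $1/x\in\mathcal O$.
- **The isomorphism theorem** [16, Thm. 17.41]. Any two standard Borel spaces with atomless probability measures are related by a measure-preserving Borel isomorphism.
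- **Approximation by diffeomorphisms** [17]. For $d\ge2$, every Lebesgue-measure-preserving Borel map of the unit cube is a limit in measure of measure-preserving diffeomorphisms.

### A.1 Soundness - Proof of Theorems 1(a) and 3(a)

Let $\Phi_W$ denote the function in (2), so that $\Phi_{\mathbf V}=p_\alpha$. Suppose $i$ is removable from $W$ through the piece $c$. Then $v_i$ occurs only in the factor $Q[c]$, whose exponent is one. By (1), integrating over $v_i$ replaces this factor by the factors of the components of $c-i$.

The vector $\beta^{W\setminus\{i\}}$ is obtained from $\beta^W$ by making that replacement in every piece with member $i$. Only $c$ has a nonzero coefficient among those pieces. Hence $\int\Phi_W\,d\mu_i=\Phi_{W\setminus\{i\}}$.

At the final set $W$, condition (C2) gives
$$\Phi_W=Q[e_*|_A](v_A)\,J(v_{W\setminus A})$$
for a positive function $J$, which is integrable by Assumption 2. So the normalized $V_A$-marginal of $p_\alpha$ is the target marginal.

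Since $f$ is a Borel injection, $\rho_\alpha(f(v))=p_\alpha(v)/p_0(v)$ almost everywhere. The outcome kernel depends only on $V_S$, and $S\subseteq A$. This proves (3). Under (4), identity (1) gives $p_\alpha=p_*$ directly. □

### A.2 Three constructions

Until A.4 we ignore the mixing and the outcome. A *finite model* has finite state spaces with uniform probability measures $\mu_i$, and satisfies Assumption 1. Write $\langle\cdot\rangle$ for the uniform average over $v$. Define the following functions on $\mathcal H$:
$$H[t]=\langle t\,p_\alpha\rangle,\qquad w_a=\sum_k\alpha_k\mathbb 1\{a\subseteq e_k\}\quad\text{for a piece }a.$$
A piece contained in $e_k|_W$ lies in exactly one component of it. Therefore
$$w_a=\sum_{c\supseteq a}\beta^W_c\quad\text{whenever the members of $a$ lie in }W.\tag{5}$$

A *witness for a node set $Z$* is a finite model and a real function $t(v_Z)$ such that $H[t]=0$ on all of $\mathcal H$ and $E_*t\ne0$. The *product* of two models runs them independently and pairs their variables. Its functions $Q[D]$ are the products of theirs.

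**Lemma 1** (Attachment). *Take a finite model, a piece $a$, a node $j$ in its scope, and a finite abelian group $\Gamma$. Let $g(z,v_j)>0$ have average one over $z\in\Gamma$ for each $v_j$. One can append a coordinate $z_i\in\Gamma$ to each member $i$ of $a$ so that*
$$Q^{\rm new}[D]=Q[D]\;g\Big(\sum_iz_i,\;v_j\Big)^{\mathbb 1\{a\subseteq D\}}.$$
*In particular, $p_\alpha$ is multiplied by $g^{w_a}$.*

*Proof.* Choose an oriented spanning tree of the links in $a$. For each edge, append an independent uniform element of $\Gamma$ to a confounder shared by its ends. Each mechanism in $a$ outputs the signed sum over its incident edges. These outputs are uniform subject to having sum zero, so any proper subfamily is independent and uniform.

Some mechanism in $a$ sits at $j$ or has $j$ as a parent. Let one such mechanism add a fresh draw from the density $g(\cdot,v_j)$. All other mechanisms at the members of $a$ output fresh uniform elements. The new coordinates have conditional density $g(\sum z_i,v_j)$ if $a\subseteq D$, and density one otherwise. □

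**Lemma 2** (Disjoint terms). *Let the $\mu_i$ be probability measures. Consider $n$ terms $\tau$, each consisting of a piece $c_\tau$ and functions $y_{\tau,m}(v_{i(m)},v_{\mathrm{Pa}(m)})$ for $m\in c_\tau$. Suppose each function has mean zero in its first argument and $\prod_m\|y_{\tau,m}\|_\infty\le(2n)^{-d}$. Put $y_\tau=\prod_my_{\tau,m}$. Then there is a model satisfying Assumption 1 with*
$$Q[D]=\sum_{\mathcal F}\prod_{\tau\in\mathcal F}y_\tau,$$
*where $\mathcal F$ ranges over the sets of terms whose pieces are pairwise disjoint subsets of $D$. The empty set contributes one.*

*Proof.* Discard zero terms. Rescale the factors of each term, keeping their product, so that all have norm at most $1/(2n)$.

For each $\tau$, place independent fair signs on the edges of a spanning tree of $c_\tau$, storing them in shared confounders. Let $\xi_{\tau,m}$ be the product of the signs incident to $m$. Define
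$$k_m=1+\sum_{\tau:\,m\in c_\tau}\xi_{\tau,m}\,y_{\tau,m}.$$
These are conditional densities with values in $[1/2,3/2]$.

Expand $\prod_{m\in D}k_m$, so that each mechanism selects at most one term. If the mechanisms selecting $\tau$ form a nonempty proper subset of $c_\tau$, some tree sign occurs once and the expectation vanishes. If they form all of $c_\tau$, its signs cancel. □

**Lemma 3** (Forwarding). *A witness for $A$ yields a witness for $S$.*

*Proof.* It suffices to pass from $Z\cup\{j\}$ to $Z$ when $j\notin Z$ is a parent of the target mechanism $m$ at a node of $Z$.

Let $t(v_j,v_Z)$ be a witness. Apply Lemma 1 with $a=\{m\}$. Take $\Gamma$ to be the set of pairs $(x,\sigma)$, where $x$ is a value of $V_j$ and $\sigma=\pm1$, with any abelian group structure. Set
$$g((x,\sigma),v_j)=1+\tfrac12\sigma\,\mathbb 1\{x=v_j\},\qquad t'=\sigma\,t(x,v_Z).$$
The function $t'$ depends only on the enlarged variables in $Z$. Averaging over $(x,\sigma)$ gives
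$$H[t']=|\Gamma|^{-1}\big((3/2)^{w_a}-(1/2)^{w_a}\big)H[t]=0,\qquad E_*t'=|\Gamma|^{-1}E_*t\neq0.\qquad\square$$

### A.3 From the absence of witnesses to a certificate

**Proposition 1.** *If there is no witness for $A$, then there is a certificate.*

The proof shows that evaluation at the target behaves like evaluation at a generalized point of $\mathcal H$. Lemmas 1 and 2 then force that point to satisfy Def. 3.1.

*Proof.* **Step 0: a generalized point.** Let $R$ be the set of functions $N[t]=H[t]/H[1]$ on $\mathcal H$, over all finite models and all functions $t(v_A)$. Products of models show that $R$ is an $\mathbb R$-algebra.

The map $N[t]\mapsto E_*t$ is well defined. Indeed, suppose $N[t_1]=N[t_2]$ in two models. Then $H[t_1-t_2]=0$ in their product, and the absence of witnesses gives $E_*t_1=E_*t_2$. Taking products again shows that this map is an algebra homomorphism onto $\mathbb R$.

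Let $\mathbb F$ be the fraction field of the real-analytic functions on $\mathcal H$. Apply Chevalley's theorem to the kernel of the homomorphism, and write $x\approx y$ for $x-y\in\mathfrak m$. Nonzero real numbers are units of $\mathcal O$, and
$$N[t]\approx E_*t\quad\text{for every finite model and every }t(v_A).\tag{6}$$

Among the integer forms $\ell=\sum_kn_k\alpha_k$ on $\mathcal H$, consider the subgroup
$$\Lambda=\{\ell:\lambda^\ell\approx1\text{ for all rational }\lambda>0\}.$$
Write $\ell\equiv\ell'$ for $\ell-\ell'\in\Lambda$. The form $\sum_k\alpha_k$ is the constant $1$, and no nonzero integer belongs to $\Lambda$. Hence $1$ is outside the rational span of $\Lambda$. By linear algebra, there is a point $\alpha^\circ\in\mathcal H$ at which all forms in $\Lambda$ vanish.

It therefore suffices to verify Def. 3.1 with $\equiv$ in place of equality. Then $\alpha^\circ$ is a certificate.

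**Step 1: pieces inside $A$.** Let $a$ have all its members in $A$, and put $b=\mathbb 1\{a\subseteq e_*\}$. We claim that
$$w_a\equiv b.\tag{7}$$
Fix a rational $\lambda>0$. Apply Lemma 1 to the one-point model, with $\Gamma=\mathbb Z_2$ and $g(1)/g(0)=\lambda$. Put $z=\sum z_i$ and $t=\mathbb 1\{z=1\}-\lambda^b\mathbb 1\{z=0\}$. Then $E_*t=0$. With $x=\lambda^{w_a}$, relation (6) reads
$$\frac{x-\lambda^b}{1+x}\in\mathfrak m.$$
If $x\notin\mathcal O$, dividing the numerator and denominator by $x$ shows that this quotient is a unit, a contradiction. So $x\in\mathcal O$, and multiplying by $1+x$ gives $x\approx\lambda^b$. This proves (7).

**Step 2: fractional pieces.** Call a piece $a$ *fractional* if $w_a\not\equiv0$ and $w_a\not\equiv1$. Call a node *exposed* if it lies in the scope of a fractional piece.

*Claim.* Suppose a finite model has $p_\alpha(v)\in\mathcal O$ for all $v$, and $t(v_A)$ satisfies $E_*t=0$. Then
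$$H[t\gamma]\in\mathfrak m\quad\text{for every real function $\gamma$ of the exposed variables.}\tag{8}$$

To prove this, let $j$ lie in the scope of a fractional piece $a$. The positive rationals with $\lambda^{w_a}\approx1$ form a proper subgroup, and so do those with $\lambda^{w_a}\approx\lambda$. A group is never the union of two proper subgroups. We can thus choose positive integers $n_1,n_2$ and $\lambda=n_1/n_2$ such that $x=\lambda^{w_a}$ satisfies $x\not\approx1$ and $x\not\approx\lambda$.

On a group of order $n_1+n_2$, let $g_1$ equal $\lambda$ at $n_2$ points and $1/\lambda$ at the others. Its average is one. The average $\zeta_j$ of $g_1^{w_a}$ satisfies
$$\zeta_j-1=\frac{(x-1)(x-\lambda)}{(1+\lambda)x}.$$
Suppose this element were in $\mathfrak m$. If $x\in\mathcal O$, the unit $(x-1)(x-\lambda)$ would lie in $\mathfrak m$. If $x\notin\mathcal O$, so would the unit $(1-1/x)(1-\lambda/x)$. Both are impossible, so $\kappa_j=1/(\zeta_j-1)$ belongs to $\mathcal O$.

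Now take a set $B$ of exposed nodes and indicator functions $I_j(v_j)$ for $j\in B$. For each $j$, use Lemma 1 to attach the corresponding $g_1$ where $I_j=1$, and the constant one where $I_j=0$. Averaging out the new coordinates multiplies $p_\alpha$ by $\prod_{j\in B}(1+(\zeta_j-1)I_j)$. The target mean of $t$ remains zero.

Apply (6) in the enlarged model and divide by $\prod_j(\zeta_j-1)$. In terms of the original model, this gives
$$H\Big[t\prod_{j\in B}(\kappa_j+I_j)\Big]\in\mathfrak m\cdot H\Big[\prod_{j\in B}(\kappa_j+I_j)\Big]\subseteq\mathfrak m.$$
Expanding and inducting on $|B|$ yields $H[t\prod_{j\in B}I_j]\in\mathfrak m$. Products of indicators span all functions of the exposed variables, so (8) follows.

In particular, *no node of $A$ is exposed*. Otherwise, let such a node carry a fair sign in every regime, with all other variables trivial. Taking both $t$ and $\gamma$ to be that sign gives $1\in\mathfrak m$.

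**Step 3: removal.** Starting from $\mathbf V$, remove nodes outside $A$ for as long as (C1) holds modulo $\Lambda$. Let $W$ be the set reached. From now on, pieces have their members in $W$. Call $c$ *live* if $\beta_c^W\not\equiv0$. We show:

> Every live piece whose scope meets $A$ has all its members in $A$.

Suppose a live piece $c_0$ violates this. Any live piece containing it also does, so take $c_0$ maximal among live pieces.

*Two layers of pieces.* Let $c$ have an unexposed node in its scope. No piece containing $c$ is fractional. Downward induction in (5) then shows that $\beta_c^W\equiv n_c$ for an integer $n_c$.

Let $\mathcal C$ consist of the live pieces whose scope contains an unexposed node. Let $T_1$ be its maximal elements, let $T_2$ be the maximal elements of $\mathcal C\setminus T_1$, and put $T=T_1\cup T_2$. Since nodes of $A$ are unexposed, $c_0\in T_1$. For $c\in T_1$, no larger piece is live, so $n_c\equiv w_c$. As $c$ is live and not fractional, $n_c=1$.

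Every unexposed node $i\in W\setminus A$ is a parent of a piece in $T$, or a member of at least two pieces in $T$. To see this, note that all live pieces with $i$ in their scope lie in $\mathcal C$.

- If $i$ is a parent of one of them, it is a parent of a piece in $T_1$ containing that one.
- Otherwise $i$ is a member of each of them. The coefficients $\beta_c^W$ of pieces with member $i$ sum to one, so at least one is live. If exactly one were live, $i$ would be removable. So there are at least two. Either all lie in $T_1$, or one lies within a piece of $T_2$, which in turn lies within a piece of $T_1$.

*Characters.* Give every node the state space $\{\pm1\}^3$. For $c\in T$ and $m\in c$, choose one of the three nontrivial characters of the first two bits of $v_{i(m)}$, and call it $\chi_{c,m}$.

At a node that is a member of at least two pieces of $T$, choose these characters to have product one. This is possible using equal pairs and, for an odd count, one triple of distinct characters. Then make two adjustments.

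1. Suppose an unexposed node $i\in W\setminus A$ is a member of exactly one piece of $T$. It is then a parent of a mechanism $m'$ in some $c'\in T$. Multiply $\chi_{c',m'}$ by the character chosen at $i$.
2. Choose $i_0\in A$ in the scope of $c_0$, and a mechanism $m\in c_0$ that sits at $i_0$ or has it as a parent. Multiply $\chi_{c_0,m}$ by the third bit of $v_{i_0}$.

Each $\chi_{c,m}$ still has mean zero in $v_{i(m)}$. Put $\chi_c=\prod_{m\in c}\chi_{c,m}$. The characters cancel at every unexposed node outside $A$. Hence
$$\prod_{c\in T}\chi_c=t(v_A)\,\gamma,$$
where $\gamma$ is a character of the exposed variables and $t$ is a character containing the third bit of $v_{i_0}$.

*The contradiction.* Apply Lemma 2 to the terms $\delta_c\chi_c$, for $c\in T$, with small positive rational $\delta_c$. All values $Q[c](v)$ are then positive rationals.

The third bit of $v_{i_0}$ occurs only in the term of $c_0$, which has a member outside $A$. So $Q[e_*|_A]$ does not depend on that bit, and $E_*t=0$.

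All terms have their members in $W$, so $p_\alpha=\prod_cQ[c]^{\beta_c^W}$. The factors are as follows.

- If $c$ is not live, its factor is $\approx1$.
- If $c$ is live and outside $T$, it contains no piece of $T$. Hence $Q[c]=1$.
- If $c\in T_2$, then $Q[c]=1+\delta_c\chi_c$.
- If $c\in T_1$, then $Q[c]=\delta_c\chi_c+R_c$, where $R_c$ involves only the parameters of $T_2$.

Consequently $p_\alpha(v)\in\mathcal O$ and
$$p_\alpha\approx\Psi_\delta:=\prod_{c\in T_1}(\delta_c\chi_c+R_c)\prod_{c\in T_2}(1+\delta_c\chi_c)^{n_c}.$$
By (8), the real number $\langle t\gamma\Psi_\delta\rangle$ lies in $\mathfrak m$, so it is zero. This holds for all small positive rational $\delta$, and hence identically as a rational function of $\delta$. But its Taylor coefficient at $\prod_{c\in T}\delta_c$ is
$$\Big(\prod_{c\in T_2}n_c\Big)\big\langle(t\gamma)^2\big\rangle=\prod_{c\in T_2}n_c\neq0.$$
This contradiction completes Step 3.

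**Step 4: condition (C2).** Step 3 gives (C2), modulo $\Lambda$, for pieces with a member outside $A$. Now let $a$ have its members in $A$. By (5), (7) and Step 3,
$$\sum_{c\supseteq a}\beta_c^W\equiv\mathbb 1\{a\subseteq e_*\}=\sum_{c\supseteq a}\mathbb 1\{c\text{ is a component of }e_*|_A\},$$
where both sums run over pieces with members in $A$. Downward induction on $a$ gives the remaining cases of (C2). □

### A.4 Completeness - Proof of Theorem 1(b)

Prop. 1 and Lemma 3 give a witness $t(v_S)$. Rescale it so that $|t|\le1$ and $E_*t>0$. Let $r=(p_1/p_0,\dots,p_K/p_0)$. Grouping states by the value $s$ of $r$ gives
$$0=H[t]=\sum_sE_0[t\,\mathbb 1\{r=s\}]\prod_{k=1}^Ks_k^{\alpha_k}.$$
Distinct exponential functions on $\mathbb R^K$ are linearly independent. Hence $E_0[t\mid r]=0$.

**Amplification.** Take the product of an odd number of copies of the model. In each copy, independently draw a sign with conditional mean $t$. Under $P_0$ these signs are fair and independent of the ratio vectors. Under $P_*$ they are independent with a common positive mean.

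Replace $t$ by the conditional mean of their majority given the states. This is again a function of $v_S$, and it satisfies $|t|\le1$ and $E_0[t\mid r]=0$. With enough copies, $E_*t\ge1-2\varepsilon$.

**Real variables.** Represent the states of each variable by equal subintervals of $(0,1)$, with piecewise constant densities. For one node of $S$, the relative position within its interval is a uniform variable $\xi$ independent of all the states. Put $h(v_S)=1$ if $\xi<(1+t)/2$, and $h(v_S)=-1$ otherwise. Then $P_*(h=1)\ge1-\varepsilon$.

For each value $s$ of $r$, the sets $\{r=s,h=1\}$ and $\{r=s,h=-1\}$ have equal positive $P_0$-measure. The isomorphism theorem gives a $P_0$-preserving Borel involution $\varphi$ that exchanges every such pair. Since $r\circ\varphi=r$, it preserves every source law.

Use this latent model twice:
$$f=\mathrm{id},\quad Y=h(V_S)\qquad\text{and}\qquad f=\varphi,\quad Y=-h(V_S).$$
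In both models $Y=h(\mathbf X)$, and the source laws of $\mathbf X$ agree. The target probabilities of $Y=1$ are at least $1-\varepsilon$ and at most $\varepsilon$, respectively. □

### A.5 Stable transport - Proof of Theorem 2

**(a)** The function $z\mapsto\prod_kz_k^{\alpha_k}$ is homogeneous of degree one. Extended by zero at the origin, it is Lipschitz on the convex cone $\{z\ge0:z_0/L\le z_k\le Lz_0\}$.

Apply this to the source densities of $(\mathbf X,Y)$ in both models, relative to a common dominating measure. The two measures $\rho_\alpha P_0$ differ by $O_{\alpha,L}(\eta)$ in total variation. Each has mass at least $L^{-\sum_k|\alpha_k|}$. Formula (3) now gives the bound.

**(b)** Start from the model of A.4 with $\varepsilon/2$ in place of $\varepsilon$. Let $n_i$ be the number of intervals at node $i$. Smooth their indicators by convolution on $\mathbb R/\mathbb Z$. This gives smooth functions $\psi_{i,x}\ge0$ that sum to one and have integral $1/n_i$. Define
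$$k_m'=\sum_{x_i,\,x_{\mathrm{Pa}(m)}}k_m(x_i\mid x_{\mathrm{Pa}(m)},u)\;\psi_{i,x_i}(v_i)\prod_{j\in\mathrm{Pa}(m)}\psi_{j,x_j}(v_j),\qquad i=i(m).$$
These are conditional densities bounded by $n_i$.

At any $v$, choose states $x_j$ with $\psi_{j,x_j}(v_j)\ge1/n_j$. Then $Q'[D](v)$ is at least a fixed positive multiple of $Q[D](x)$. The smoothed models therefore have a common overlap $L$, independent of the bandwidth. As the bandwidth tends to zero, their densities and ratio vectors $r'$ converge in $L^1$ to the original ones.

For small bandwidth, the paired sets of A.4 have almost equal $P_0'$-measure. Trim them to equal measure and exchange the trimmed sets. This gives a $P_0'$-preserving Borel involution $\varphi_1$ with $(r,h)\circ\varphi_1=(r,-h)$ outside a set of small measure.

The successive conditional distribution functions of $P_0'$ form a diffeomorphism carrying it to Lebesgue measure. By [17], $\varphi_1$ is thus a limit in measure of $P_0'$-preserving diffeomorphisms $\varphi_n$. For any bounded Borel $F$, we have $F\circ\varphi_n\to F\circ\varphi_1$ in $L^1(P_0')$. This follows by approximating $F$ by continuous functions and using measure preservation.

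We obtain a $P_0'$-preserving diffeomorphism $\varphi'$ with $(r,h)\circ\varphi'=(r,-h)$ outside a set of arbitrarily small measure. Compare the smooth models
$$f=\mathrm{id},\quad Y=h(V_S)\qquad\text{and}\qquad f=(\varphi')^{-1},\quad Y=-h(V_S).$$
Relative to $P_0'$, their source densities of $\mathbf X$ are $r_k'$ and $r_k'\circ\varphi'$. These are bounded and arbitrarily close in $L^1$. Their outcomes are $h(\mathbf X)$ and $-h(\varphi'(\mathbf X))$, which agree outside an arbitrarily small set. So the source laws can be brought within $\eta$. For small bandwidth, also $P_*'(h=1)\ge1-\varepsilon$. □

### A.6 Smooth counterexamples - Proof of Theorem 3(b, c)

Identify each state space with an open cube of volume one centred at the origin. Choose a member $i(c)$ of every piece $c$.

**Lemma 4** (Local freedom). *Given smooth functions $z_c(v_{i(c)})$ vanishing at the origin, there is a smooth model with $Q[c]=e^{z_c}$ near the origin for all pieces $c$.*

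*Proof.* Define $y_c$ recursively by
$$e^{z_c}=\sum_{\mathcal F}\prod_{a\in\mathcal F}y_a,$$
where $\mathcal F$ ranges over the families of disjoint pieces contained in $c$. By induction, $y_c$ is a polynomial without constant term in the functions $e^{z_a}-1$ for $a\subseteq c$.

Thus $y_c$ is a finite sum of products of single-node functions, one for each member of $c$. Each product has a factor vanishing at the origin. Multiply every factor by a cutoff equal to one near the origin, and subtract a translate of the result with disjoint support. The new factors have mean zero. For small enough supports they meet the bound in Lemma 2, which gives the model. □

**(b)** Since (4) fails, there is a vector $\lambda$ with $\lambda\cdot q(e_k)=0$ for all sources and $\lambda\cdot q(e_*)=1$. Put $s_1=v_1^2$, $s_2=-v_2^2$, and $s_i=v_i$ for $i\ge3$. Apply Lemma 4 with $z_c=\lambda_cs_{i(c)}$. Near the origin, for each regime $e$ and suitable constants $b_i(e)$,
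$$\log Q[e]=(\lambda\cdot q(e))\,v_1^2+\sum_{i\ge2}b_i(e)(s_i-s_1).$$
So the source densities there depend only on $v_1^2+v_2^2$ and on $u_i=v_i-v_1^2$ for $i\ge3$.

The change of coordinates to $(v_1,v_2,u)$ preserves volume. Rotate $(v_1,v_2)$ by an angle that is a small smooth bump function of $(v_1^2+v_2^2,u)$, supported near the origin and nonzero there. This defines a volume-preserving diffeomorphism $\varphi$ that fixes every source density. It changes $v_1^2$, and hence changes $p_*$. The mixing functions $\mathrm{id}$ and $\varphi$ give the required pair.

**(c)** Renumber the sources so that the vectors $q(e_k)-q(e_0)$, for $1\le k\le n$, form a basis of the span of all such source differences. The vector $q(e_*)-q(e_0)$ is independent of them. Choose $n+1$ pieces on which these $n+1$ vectors form an invertible matrix.

Since $n+1\le K+1$, we can assign distinct coordinates to these pieces, taking the one for $c$ from $v_{i(c)}$. Let $z_c$ be the assigned coordinate, and zero for all other pieces. Put $\ell_k=\log(p_k/p_0)$. In the model of Lemma 4, the Jacobian minor of $(\ell_1,\dots,\ell_n,\ell_*)$ in these coordinates is nonzero at the origin.

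Now take any smooth model in which this minor is nonzero. The total dimension is at least $2(K+1)\ge n+2$. So these functions extend to local coordinates that include at least one further coordinate $u$. Replace $u$ by an antiderivative in $u$ of the density of $P_0$. Then $P_0$ is locally Lebesgue measure.

A compactly supported rotation in the $(\ell_*,u)$ plane, as in (b), preserves $P_0$ and $\ell_1,\dots,\ell_n$. The other source log ratios are linear combinations of these by (1). So the rotation preserves every source law and changes the target law. Composing $f$ with it gives the counterpart.

Finally, join any smooth model to the one just obtained from Lemma 4 by the mechanisms $(1-s)k_m+sk_m^\circ$, using independent confounders for the two parts. Every $Q[D]$ is smooth, positive and polynomial in $s\in[0,1]$. The minor is therefore rational in $s$. It is nonzero at $s=1$, so it has finitely many zeros. □

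### A.7 Proofs of Corollaries 1 and 2

*Corollary 1.* A certificate supported on one group gives (3) within that group, with one of its sources as the baseline.

Conversely, suppose no group has a certificate. The arguments of A.2–A.3 are unchanged when $\alpha$ is required to be supported on a given group. They give a witness for each group. In the product of these models, let $t$ be the product of the witness functions. Then $E_*t\ne0$, and $H[t]$ vanishes whenever $\alpha$ is supported on a single group. Apply A.4 with one outcome $h$ and a separate involution for each group. □

*Corollary 2.* The variables $V_S$ follow the design restricted to $S$, and $Y$ is an injective mixing of them. If the span condition holds there, A.1 identifies $P_*(Y)$.

Otherwise, apply Thm. 1(b) to the restricted design, with the outcome allowed to depend on all its nodes. It gives two mixtures with equal source laws and different target laws. Use these as $Y$. Let the remaining variables be independent uniforms in every regime, and put $\mathbf X=(Y,V_{\mathbf V\setminus S})$. □

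### A.8 Complexity - Proof of Theorem 4

Alg. 1 enumerates the removal sequences and pieces allowed by Def. 3.1. Its correctness follows from Thm. 1.

For each $W$, only components of the $e_k|_W$ and of $e_*|_A$ give nontrivial equations. Every linear system therefore has polynomial size. With $n=|\mathbf V\setminus A|$, the search has depth at most $n$ and at most $n(K+1)$ branches per call. This gives the time bound. Guessing one branch proves membership in NP.

For hardness we reduce from exact cover by 3-sets, which is NP-complete [18]. The input is a list of triples $T_1,\dots,T_K\subseteq\Omega$, and the question is whether some of them partition $\Omega$.

Use nodes $\Omega\cup\{y,b_1,\dots,b_K\}$, with edges $\omega\to y$ for $\omega\in\Omega$ and $y\to b_k$ for all $k$. There are no confounders, and $S=\{y\}$. Each node other than $y$ has an old and a new mechanism with the same parents. The regimes are:

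- $e_0$, which uses only old mechanisms;
- $e_k$, which uses new mechanisms exactly on $T_k\cup\{b_k\}$;
- $e_*$, which uses new mechanisms exactly on $\Omega$.

Here $A=\Omega\cup\{y\}$. At the nodes of $A$, condition (C2) says that
$$\sum_{k:\,\omega\in T_k}\alpha_k=1\quad\text{for every }\omega\in\Omega.$$
The two mechanisms of $b_k$ have coefficients $\alpha_k$ and $1-\alpha_k$, and their scopes contain $y$. These coefficients cannot both vanish, so $b_k$ must be removed. That is possible exactly when $\alpha_k\in\{0,1\}$. The entry $\alpha_0$ is then fixed by $\sum_k\alpha_k=1$. Certificates therefore correspond exactly to exact covers. □

## B Related Work Discussion

**Observed variables.** The c-component factorization is due to Tian and Pearl [2]. Completeness results for identification and transportability appear in [3–6]. Their formulas marginalize over chosen causal variables. Under unknown mixing one cannot do this before multiplying densities, which is why descendants matter in Ex. 2.

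**Products of densities.** The closest work is by Bravo-Hermsdorff et al. [7], who identify unseen regimes through products of powers of source densities. Their linear system is sufficient, and almost-everywhere necessary among formulas of that form. Thm. 3(a) is their argument applied to c-component factors, and we do not claim it as new.

Mahajan et al. [8] prove an affine-hull criterion for additive energy models, including necessity in that class. Those models need not arise from a given causal diagram. Von Kügelgen et al. [9] obtain a span condition for latent Gaussian shifts. The new parts here are the removal criterion for outcomes, necessity against all methods within confounded latent causal models, and the complexity result.

**Extrapolation through representations.** The guarantees in [10, 11] first identify a representation, using polynomial mixing or linear effects of actions. We make neither assumption.

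**Techniques.** Lemma 1 uses additive secret sharing, in the tradition of the parity counterexamples of [3]. Lemma 2 is related to the perturbations of latent-variable models in [12]. The function $H[1]$ is the Hellinger transform of the source experiment [14]. Radius-dependent rotations are a standard source of non-identifiability in nonlinear ICA [13].

## C Frequently Asked Questions

**Q1. Does Thm. 1 conflict with disentanglement results that assume sufficient variability?**

**Answer.** No. Those results restrict the model class, and a smaller class can identify more. A particular dataset may also determine a target that its design does not guarantee. Thm. 2 shows that such gains cannot be uniformly stable over all smooth models of bounded overlap.

**Q2. What is not settled here?**

**Answer.** For $S\neq\mathbf V$, the exact counterexamples of Thm. 1 use Borel mixing, and the smooth ones of Thm. 2 match the sources only to arbitrary accuracy. We do not prove exact necessity for smooth scalar models in that case. We also do not characterize transportability given an arbitrary invertible causal disentanglement map. Cor. 2 covers one block closed under parents.
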